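# What a Mutual Information Benchmark Can Certify: Prime Copulas and the Rigidity of Data Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benchmarks for mutual information (MI) estimation stack a few base copulas, transform their marginals, and add consistency tests based on additivity and data processing. We ask on which other distributions such tests force the correct value. We first show that every copula with a positive density and finite MI factors uniquely into a Gaussian part and non-Gaussian *primes*. Our main theorem says that these primes cannot be assembled from other dependence structures at negligible cost. If separate maps of the two variables produce copies of such a prime from a stack with maximal correlations bounded below one, and lose $\delta$ nats, then all but $O(\delta)$ copies are approximately functions of single input pairs. The bound does not depend on the number of inputs, their alphabets or the remaining outputs, and it needs no smoothness or moment assumptions. As a consequence, a compact suite of such base copulas certifies *no non-Gaussian prime beyond the factors of its own members*. For any other primitive prime of this kind, some dependence measure passes every test in every dimension and is wrong on that prime.

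## I. Introduction

MI estimators are validated on distributions with known ground truth and then applied to distributions without it. Foresti et al. [1] organize the available validation methods around copulas and the data processing inequality (DPI). In their framework, tests arise from base copulas by stacking independent copies and applying MI-preserving maps. Where no ground truth exists, self-consistency tests [2] check additivity and the DPI. This paper determines how far correctness on such tests extends.

### A. Background and Motivation

Invertible maps of the marginals preserve the copula [1], [3]. Stacking and lossy maps, however, can produce new copulas. If a test distribution can be converted into a new one almost without loss, the DPI transfers a nearly sharp bound from the first to the second. A conversion may also borrow many other test distributions and return them slightly altered.

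For entropy, reasoning of this kind is very effective, because all discrete sources are asymptotically interconvertible. It also works in two special cases for MI: shared symbols can be recoded, and correlated Gaussians can be rotated. One might therefore hope that a rich parametric suite, together with consistency tests, determines MI far outside the suite. We show that it does not.

### B. Our Contributions

**Unique factorization of copulas.** Every copula with a positive density and finite MI is a stack of primes, unique apart from rotations of its Gaussian part (Theorem 1).

**Rigidity of nearly lossless processing.** Non-Gaussian primes in the output of a nearly lossless conversion come from individual input pairs (Theorem 2). A prime absent from the inputs costs a fixed amount of MI per copy, however many other sources are borrowed (Theorem 3).

**The reach of a benchmark.** We give a necessary condition for a compact suite to certify a distribution. For suites of primes that include the Gaussian tests, the condition is also sufficient (Theorem 4).

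> **Main Takeaway.** Stacking, transforming marginals and checking self-consistency do not extend a compact suite to any new non-Gaussian prime copula. Such a copula has to be tested directly.

Section II fixes notation and reviews earlier work. Sections III and IV state the results, and Section V discusses their scope. The proofs are in the Appendix.

## II. Background

### A. Theory

**Sources.** A *source* $P$ is the law of a pair $(X,Y)$ on standard Borel spaces. Its MI, written $I(P)$, is assumed finite in the main text. The *stack* $P\otimes P'$ is the law of $((X,X'),(Y,Y'))$ for independent pairs. A *noiseless* source is a pair $(N,N)$ with $N$ discrete.

We write $P\to Q$ if $Q$ is obtained by applying Markov kernels separately to $X$ and $Y$. The *loss* of this conversion is $I(P)-I(Q)\ge0$.

**Copulas.** A source is *reduced* if each variable is a minimal sufficient statistic for the other. Two sources have *the same copula*, written $P\cong Q$, if their reduced versions differ by measurable bijections of the two variables, up to null sets. In that case $P\to Q\to P$.

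**Maximal correlation.** The maximal correlation $\rho(P)$ is the norm of $g\mapsto\mathbb E[g(Y)\mid X]$ on mean-zero $L^2$ functions. It satisfies $\rho(P\otimes P')=\max\{\rho(P),\rho(P')\}$ [4].

**Primitive sources.** Let $X_0,Y_0,X_1,Y_1,\dots$ be the stationary Gibbs chain of $P$, and let $P^{[s]}$ be the law of $(X_0,Y_s)$. We call $P$ *primitive* if some $P^{[s]}$ has an almost everywhere positive density with respect to the product of its marginals. This covers all positive copula densities and all finite sources with connected support.

### B. Existing Results

**Conversion of correlations.** Gács and Körner [5] showed that MI cannot in general be extracted as shared symbols. Maximal correlation, hypercontractivity and related additive quantities give further obstructions to conversion [4], [6], [7]. Matveev and Portegies [8] study asymptotic equivalence of finite sources and show that entropies do not classify them. For secure simulation among binary symmetric and erasure sources, Khorasgani, Maji and Nguyen [9] prove that approximate simulations are close to exact ones. The last result is the closest in spirit to Theorem 2, which treats general alphabets and every primitive non-Gaussian prime.

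**Identifiability.** The Darmois–Skitovich theorem [10] and its subspace versions [11] concern linear maps. Nonlinear versions for dependent pairs assume smooth invertible maps and nondegenerate derivatives of the log-density [12], [13]. We allow measurable, non-invertible and lossy maps.

**Borrowed tools.** The commutator calculation in Lemma 3 is the one behind Harrison's center of a form [14]. The four-point identity in Lemma 4 resembles direct-sum tests [15]. Constructing additive monotones by the Hahn–Banach theorem is standard in resource theories [16].

## III. Prime Copulas

A *factor* of a source $(A,B)$ is a pair $(U,V)=(u(A),v(B))$ with the following property: there is a pair $(U',V')=(u'(A),v'(B))$, independent of $(U,V)$, such that
$$A\to(U,U')\to(V,V')\to B$$
is a Markov chain. The source then has the copula of the stack of these two pairs. A source $P$ is *prime* if $I(P)>0$ and every factor has MI equal to $0$ or $I(P)$. A source is *Gaussian* if it has the copula of a jointly Gaussian pair, possibly infinite-dimensional. By canonical correlation analysis, the Gaussian primes are the bivariate ones.

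**Theorem 1 (Unique factorization).** *Every reduced primitive source is a finite or countable stack of primes. Any two such decompositions have the same non-Gaussian primes, as pairs of $\sigma$-fields. The stack of the remaining Gaussian primes is also the same.*

**Example (Base tests of [1]).** The uniformly quantized test, the rare event channel and same-class pairing with identical labels have noiseless copulas.

For the other tests, draw $X,X'$ independently given $Y$. Suppose a reduced source has the property that the posterior of $Y$ determines the unordered pair $\{X,X'\}$. Then it is a non-Gaussian prime. Indeed, in a nontrivial stack one can exchange a single component without changing the posterior, and a Gaussian posterior determines only $X+X'$. This property holds in the following cases:

- *Smoothed uniform:* the two points are read from the endpoints of the posterior support.
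- *Bivariate Student:* they are read from two irreducible quadratic factors in the posterior density.
- *Noisy $K$-ary symmetric channel with uniform input:* they are the posterior modes.

The log-gamma-exponential copula is also a non-Gaussian prime. Up to marginal terms its log-density is $-e^xe^y$, which has rank one, while a nontrivial stack has rank at least two. Its log-likelihood ratios are affine in a gamma variable, so it is not Gaussian.

## IV. Rigidity and Certification

### A. Nearly Lossless Processing

**Theorem 2 (Rigidity).** *Let $Q$ be a primitive non-Gaussian prime, in reduced form with bounded Euclidean alphabets. For $\sigma<1$ and $\varepsilon>0$ there is $C=C(Q,\sigma,\varepsilon)$ with the following property.*

*Let $N$ be noiseless, and let $(X_i,Y_i)\sim P_i$ satisfy $\rho(P_i)\le\sigma$. Suppose a pair of maps realizes*
$$N\otimes P_1\otimes\dots\otimes P_n\ \to\ Q^{\otimes m}\otimes R$$
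*with loss $\delta$, where $R$ is arbitrary. Then, for all but at most $C\delta$ of the $m$ output pairs $(U_j,V_j)$, there are an index $i=i(N)$ and functions $h,h'$ such that*
$$\mathbb E|U_j-h(X_i,N)|^2+\mathbb E|V_j-h'(Y_i,N)|^2\le\varepsilon .$$

Randomized maps are covered by including the private seeds as an input with $\rho=0$. The Gaussian exception is necessary, since applying the same rotation to both sides of a stack of identical Gaussians loses nothing.

A *suite* $\mathcal F$ is a family of sources on common alphabets that is compact in total variation and satisfies $\sup_{P\in\mathcal F}\rho(P)<1$. A *test* is any finite stack of members of $\mathcal F$ and noiseless sources, or any source with the same copula.

Examples of suites are the bivariate Gaussians with $|\rho|\le\sigma$, all $K\times K$ sources with $\rho\le\sigma$, and finite unions of suites. Any finite selection of the non-Gaussian primes in Section III is also a suite. For the two with bounded densities, $\rho<1$ follows from compactness of the conditional expectation operator and connectedness. For the Student and log-gamma-exponential tests, the Gibbs chain satisfies a geometric drift condition for $1+|y|^a$ and $(1+e^y)^a$ respectively, with small $a>0$. Reversibility then gives $\rho<1$ [17].

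**Theorem 3 (Cost of a new prime).** *Let $\mathcal F$ be a suite, and let $Q$ be a primitive non-Gaussian prime that is not a factor of any member. There is $c=c(Q,\mathcal F)>0$ such that every conversion*
$$\Theta\otimes S\ \to\ Q^{\otimes m}\otimes R,$$
*with $\Theta$ a test and $S,R$ arbitrary, has loss $\delta$ satisfying*
$$\delta+I(S)\ge cm .$$

The test may be arbitrarily large compared with $m$. The cost therefore cannot be avoided by taking a tiny amount of dependence from each of many inputs.

### B. What a Suite Certifies

A *consistent score* assigns to each source a number $\mathcal S(P)\in[0,2I(P)]$, and satisfies
$$\mathcal S(P\otimes P')=\mathcal S(P)+\mathcal S(P'),\qquad P\to Q\ \Longrightarrow\ \mathcal S(P)\ge\mathcal S(Q).$$
It models the large-sample limit of an estimator that passes all independence, additivity and data processing tests, on all data. A suite *certifies* $M$ if every consistent score that equals MI on all tests also equals MI on $M$.

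**Theorem 4 (Certification).** *Let $\mathcal F$ be a suite and $M$ a primitive source.*

1. *If each prime factor of $M$ has the copula of a member of $\mathcal F$, then $\mathcal F$ certifies $M$.*
2. *If some non-Gaussian prime factor of $M$ is not a factor of any member, then there are $c>0$ and a consistent score $\mathcal S$, exact on every test, such that*
$$\tfrac12I\le\mathcal S\le\tfrac32I,\qquad \mathcal S(M^{\otimes n})\ge I(M^{\otimes n})+cn\quad\text{for all }n .$$

*In particular, suppose the dependent members of $\mathcal F$ are primes and include all bivariate Gaussians with $0<|\rho|\le\sigma$. Then a primitive $M$ with $\rho(M)\le\sigma$ is certified if and only if it has the copula of a finite or countable stack of members of $\mathcal F$.*

## V. Discussion

### A. Consequences for Benchmarks

**No suite is comprehensive.** Let $k_P$ be the density of $P$ with respect to the product of its marginals. Under that product, $\mathbb E(k_P-L)_+$ is continuous in $P$ and decreases to zero as $L\to\infty$. By Dini's theorem the convergence is uniform over a suite, and by Jensen's inequality it is uniform over the factors of its members.

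For the $K$-ary symmetric channel with reroll probability $\epsilon\in(0,1)$, the same quantity tends to $1-\epsilon$ as $K\to\infty$. Hence every suite fails to certify this channel for large $K$.

**Dimension does not replace diversity.** Testing all $K\times K$ sources with $\rho\le\sigma$, in all dimensions and under all marginal transforms, certifies no primitive finite prime with a larger reduced alphabet.

### B. Limitations

The constants come from compactness and are not explicit. The score in Theorem 4 is non-constructive. It shows what the tests logically imply, and does not predict the error of a particular estimator. We do not determine the cost of producing Gaussian factors, or treat families of noisy sources whose maximal correlations approach one.

## VI. Conclusion

Primitive copulas factor into primes, and nearly lossless processing cannot create the non-Gaussian ones. This determines what a compact suite of base copulas can establish when combined with consistency tests. Extending its coverage to another such prime requires a base distribution that contains it.

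## Appendix

Auxiliary sources in this appendix may have infinite MI. Identities between random variables hold almost surely, and $\|\cdot\|$ denotes total variation. A source $(A,B)$ is *connected* if every function of $A$ that is also a function of $B$ is constant. Equivalently, its Gibbs chain is ergodic. Stacks of connected sources are connected, because the powers of each Gibbs operator converge strongly to the expectation.

### A. Smoothing and posteriors

**Lemma 1.** *The operation $P\mapsto P^{[s]}$ preserves marginals, commutes with stacking, is continuous in total variation, and increases neither $I$ nor $\rho$. A pair of maps is a factor of $P$ if and only if it is a factor of $P^{[s]}$, and its law changes from $Q$ to $Q^{[s]}$. The operation is injective, and $P^{[s]}$ is reduced, prime or Gaussian exactly when $P$ is.*

*Proof.* The first sentence follows from the definition. If $\mathsf T=\mathsf W|\mathsf T|$ is the polar decomposition of the conditional expectation operator of $P$, then $P^{[s]}$ has operator $\mathsf W|\mathsf T|^{2s+1}$. This operation on operators is invertible. It and its inverse preserve kernels, closed ranges and tensor products.

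The factor property says that $\mathsf T$ vanishes on $L^2(V,V')^\perp$, maps into $L^2(U,U')$, and is a tensor product between these spaces. It is therefore preserved in both directions. Minimal sufficient statistics are generated by the ranges of $\mathsf T$ and $\mathsf T^*$. Finally, the operation raises Gaussian canonical correlations to the power $2s+1$. ∎

From now on, $Q$ is reduced, has marginals $p,q$, and has a positive density $k$ with respect to $p\otimes q$. Put
$$Q(du\mid v_1,\dots,v_r)\propto\prod_{l=1}^r k(u,v_l)\,p(du),$$
and define the reverse posterior symmetrically.

Consider a source $M=(A,B)$ and maps $U=u(A)$, $V=v(B)$. An *$r$-star* consists of $A$ and conditionally independent copies $B^1,\dots,B^r$ of $B$, or the same with the sides exchanged. Write $V^l=v(B^l)$ and $U^l=u(A^l)$. Define $\Delta_0=\|\mathrm{Law}(U,V)-Q\|$ and, for $r\ge1$,
$$\Delta_r=\mathbb E\|\mathrm{Law}(U\mid B^{1:r})-Q(\cdot\mid V^{1:r})\|+\mathbb E\|\mathrm{Law}(V\mid A^{1:r})-Q(\cdot\mid U^{1:r})\|.$$
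Set $\Delta=\sum_{r\ge0}2^{-r}\Delta_r$.

**Lemma 2.** *The pair $(U,V)$ is a factor with law $Q$ if and only if $\Delta=0$.*

*Proof.* Necessity is Bayes' rule. Suppose $\Delta=0$. Then $M^0=M/k(U,V)$ is a probability law with the same marginals as $M$. Put $U'=M^0(\cdot\mid A)$ and $V'=M^0(\cdot\mid B)$, viewed as measure-valued variables.

The $r$-star of $M^0$ is that of $M$ divided by $\prod_l k(U,V^l)$. Under it, $U$ is therefore independent of $B^{1:r}$. Letting $r\to\infty$ and recovering $U'$ by the law of large numbers, we see that $U$ is independent of $(U',B)$ under $M^0$. Likewise, $V$ is independent of $(V',A)$.

Thus $U$, $V$ and $(U',V')$ are mutually independent under $M^0$. Multiplying by $k(U,V)$ shows that $(U,V)$ is independent of $(U',V')$ under $M$. Finally, $M(\cdot\mid A)$ is a function of $(U,U')$, and $M(\cdot\mid B)$ is a function of $(V,V')$. ∎

**Features.** Draw $v_0,v_1,\dots$ independently from $q$ and put
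$$F(u)=\big(\log k(u,v_l)-\log k(u,v_0)\big)_{l\ge1}.$$
For almost every draw, $F(U)$ determines $U$. Indeed, the empirical measure of the $v_l$ with weights $e^{F(u)_l}$ converges to $Q(\cdot\mid u)$, and $Q$ is reduced. Define $G(v)$ symmetrically.

### B. Factors of a stack

**Lemma 3.** *Let $M=M_1\otimes M_2$ be connected, and let $(U,V)\sim Q$ be a factor. Then $(U,V)$ is a stack of a Gaussian pair, a pair of functions of $M_1$, and a pair of functions of $M_2$. In particular, a non-Gaussian prime factor is a function of $M_1$ or of $M_2$.*

*Proof.* **Step 1: an intrinsic linear space.** Draw $A,A'$ independently given $B$, and let $\Lambda=\mathrm{Law}(B\mid A,A')$. Let $\mathcal A$ be the space of real functions $h(A)$, modulo constants, such that $h(A)+h(A')$ is a function of $\Lambda$. It is closed under convergence in probability.

The $V$-marginal of $\Lambda$ has density proportional to $k(U,\cdot)k(U',\cdot)$. Hence, for almost every choice of features, $\mathcal A$ contains the coordinates of $F(U)$. Define $\mathcal B$ symmetrically, and put $\mathcal V=\mathcal A\oplus\mathcal B$. We view $(h,g)\in\mathcal V$ as the random variable $h(A)+g(B)$.

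Take any factor and its complement, with $A$-side variables $Z_1,Z_2$. We claim that every $h\in\mathcal A$ is uniquely of the form $h_1(Z_1)+h_2(Z_2)$ with $h_1,h_2\in\mathcal A$.

Given $Z=(Z_1,Z_2)$ and its copy $Z'$, the variables $h(A)$ and $h(A')$ are independent and have a constant sum. So $h$ is a function of $Z$. The posterior $\Lambda$ is equivalent to the pair $(\Lambda_1,\Lambda_2)$ of posteriors in the two factors. Exchanging $Z_2$ with $Z_2'$ preserves both this pair and the joint law, so
$$h(Z_1,Z_2)+h(Z_1',Z_2')=h(Z_1,Z_2')+h(Z_1',Z_2).$$
Thus $h(\cdot,Z_2)-h(\cdot,Z_2')$ is invariant under the first Gibbs chain, and is constant by connectedness. Repeating the argument in the second variable gives $h=h_1+h_2$.

Put $s_l=h_l(Z_l)+h_l(Z_l')$. The pairs $(s_l,\Lambda_l)$ are independent, and $s_1+s_2$ is a function of $(\Lambda_1,\Lambda_2)$. Therefore each $s_l$ is a function of $\Lambda_l$. Uniqueness follows from independence, and the claim is proved.

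We obtain two projections on $\mathcal V$: $\alpha$ onto the $M_1$-part and $\beta$ onto the $(U,V)$-part. Both preserve $\mathcal A$ and $\mathcal B$. For each projection, the range is independent of the kernel.

**Step 2: the commutator is Gaussian.** On a finite-dimensional subspace of $\mathcal V$, choose representatives linearly, and let $\psi$ be the logarithm of the characteristic function near zero. Write $[x,y,z]=\partial_x\partial_y\partial_z\psi$ in the sense of distributions, taking the subspace large enough to contain all vectors used.

Independence gives $\partial_{\alpha x}\partial_{(1-\alpha)y}\psi=0$. Hence $[\alpha x,y,z]=[x,\alpha y,z]$, and likewise for $\beta$. It follows that
$$[\alpha\beta x,y,z]=[\beta x,\alpha y,z]=[x,\alpha y,\beta z]=[\alpha x,y,\beta z]=[\beta\alpha x,y,z].$$
Let $\kappa=\alpha\beta-\beta\alpha$. Then $\psi$ is locally quadratic along every vector in $\kappa\mathcal V$, so all elements of $\kappa\mathcal V$ are Gaussian.

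Since $\alpha\kappa=\kappa(1-\alpha)$ and $\beta\kappa=\kappa(1-\beta)$, both projections preserve the range and the kernel of $\kappa$. On the $L^2$-closure $\mathcal H$ of $\kappa\mathcal A$ they are orthogonal projections, and $\kappa$ is skew-adjoint.

**Step 3: removing the Gaussian part.** Let $O=(2\alpha-1)(2\beta-1)$. By independence, each reflection preserves the symmetrized law of any element of $\mathcal V$. Also $O^2-1=4\kappa O=4O\kappa$.

For $x\in\mathcal A$, the variables $b_t=O^{2t}x-x$ therefore lie in $\mathcal H$ and have tight symmetrizations. Being Gaussian, they are bounded in $L^2$. They satisfy $b_{t+1}=O^2b_t+b_1$. Any weak limit $b$ of their Cesàro averages thus satisfies $O^2(x+b)=x+b$, so $\kappa(x+b)=0$.

Since $\mathcal H=\overline{\kappa\mathcal H}\oplus(\mathcal H\cap\ker\kappa)$, and the same argument applies to $\mathcal B$, we obtain
$$\mathcal V=\mathcal G\oplus\bigoplus_{a,b\in\{0,1\}}\mathcal C_{ab}.$$
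Here $\mathcal G$ is Gaussian, is invariant under both projections, and meets $\ker\kappa$ trivially. On $\mathcal C_{ab}$ we have $\alpha=a$ and $\beta=b$. Each summand is the sum of its two sides.

**Step 4: independence.** Write $\alpha_1=\alpha$, $\alpha_0=1-\alpha$, and similarly for $\beta$. Let $\Phi(x)=\mathbb Ee^{ix}$, using centered representatives on $\mathcal G$. For $g\in\mathcal G$ and $c_{ab}\in\mathcal C_{ab}$,
$$\Phi\Big(g+\sum c_{ab}\Big)=\prod_{a,b}\Phi(c_{ab}+\beta_b\alpha_ag).$$
For $g'\in\mathcal G$, the ratio $\Phi(c_{ab}+g')/\Phi(g')$ is unchanged when $g'$ is replaced by $\alpha_ag'$ or $\beta_bg'$. By von Neumann's alternating projection theorem, applied on each side, $(\alpha_a\beta_b)^tg'\to0$. So the ratio equals $\Phi(c_{ab})$, and the five summands are mutually independent.

The space $\beta\mathcal V=\beta\mathcal G\oplus\mathcal C_{11}\oplus\mathcal C_{01}$ consists of functions of $U$ and of $V$, and it contains their features. Its three summands give the required stack. If $Q$ is prime, two of them have zero MI, and they are trivial because $Q$ is reduced. ∎

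### C. Proof of Theorem 1

**Countable extraction.** Suppose factors $P_1,P_2,\dots$ are removed successively from a reduced source, leaving remainders $R_n$. The density factors as $k_1\cdots k_nr_n$. Under the product of the marginals, $k_1\cdots k_n$ is a uniformly integrable martingale and $r_n$ is a reverse martingale.

The limit of $r_n$ is the density of the source $R_\infty$ defined by the two tail $\sigma$-fields. The original density is the product of the two limits. By reducedness, the source is $(\bigotimes_iP_i)\otimes R_\infty$.

**Existence.** At each step remove a prime whose MI is at least half the available supremum. These MIs are summable, so the final remainder $R$ has no prime factor.

Every dependent factor of $R$ then has dependent factors of arbitrarily small MI. Apply the same greedy procedure to factors of MI at most $\eta$, and group the tail. For every $\eta>0$, this expresses $R$ as a finite stack with densities $k_i$ and MIs $I_i\le\eta$.

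Fix $L\ge e^2$ and put $\bar k_i=\min(k_i,L)$. Comparison with $t\log t-t+1$ gives
$$\mathbb E(k_i-\bar k_i)\le\frac{2I_i}{\log L},\qquad \mathbb E(\bar k_i-1)^2\le C_LI_i .$$
Hence $\prod\bar k_i$ is within $2I(R)/\log L$ of the density of $R$ in $L^1$. Each operator with kernel $\bar k_i$ has norm at most one and second singular value at most $\sqrt{C_L\eta}$. Their tensor product satisfies the same bounds.

Letting $\eta\to0$ and then $L\to\infty$ shows that the form $(f,g)\mapsto\mathbb E_R[f(X)g(Y)]$ on bounded functions has rank one. So $R$ is independent, and therefore trivial.

**Uniqueness.** By Lemma 1 we may assume a positive density. Let $Q$ be a non-Gaussian prime factor of a stack of primes $\bigotimes_iP_i$. By Lemma 3 it is, for each $i$, a function either of $P_i$ or of the other components. The second alternative cannot hold for every $i$, by the zero–one law.

So $Q$ is a function of some $P_i$. By Lemma 2 it is a factor of $P_i$, and hence equals $P_i$. Dividing the density by the densities of all non-Gaussian primes leaves the density of the Gaussian part, which determines that part. ∎

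### D. Asymptotic copies

From now on, $Q$ is also a non-Gaussian prime with bounded Euclidean alphabets. An *asymptotic copy* is a sequence $(M_n,u_n,v_n)$ with $\Delta\to0$. The laws of $(U,V^{1:r})$ and $(V,U^{1:r})$ then converge in total variation to the stars of $Q$.

We usually omit $n$. We say that the copy is *carried by* a sub-stack if $U$ and $V$ differ by $o_P(1)$ from functions of its two sides. Because the laws converge in total variation, Lusin's theorem lets us apply fixed measurable functions of $U$ or $V$ in such statements.

A decomposition $M=M_1\otimes M_2$ *splits* the copy if, for some features that determine $U$ and $V$,
$$F(U)=F_1(A_1)+F_2(A_2)+o_P(1),\qquad G(V)=G_1(B_1)+G_2(B_2)+o_P(1).$$
The summands may depend on $n$, and convergence is coordinatewise.

**Lemma 4.** *Suppose $M=M_1\otimes M_2$ and $\rho(M_1)\le\sigma<1$. Let $A_1^*$ be an independent copy of $A_1$, and draw $A_2'$ afresh given $B_2$. Along a subsequence there are features for which $\varphi=F\circ u$ satisfies*
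$$\varphi(A_1,A_2)-\varphi(A_1,A_2')-\varphi(A_1^*,A_2)+\varphi(A_1^*,A_2')=o_P(1),\tag{1}$$
*and the symmetric identity holds for $G\circ v$. If the copy is carried by a sub-stack that contains $M_1$ and has maximal correlation at most $\sigma$, then the decomposition splits the copy along this subsequence.*

*Proof.* Draw $A,A'$ independently given $B$, and exchange their second components to obtain $\tilde A,\tilde A'$. This preserves the joint law with $B$ and the $\sigma$-field generated by the pair. Since $\Delta_2\to0$,
$$\mathbb E\|Q(\cdot\mid U,U')-Q(\cdot\mid\tilde U,\tilde U')\|\to0 .$$
Evaluated at an independent $v\sim q$, the two posterior densities are tight in $(0,\infty)$. Their logarithms therefore differ by $o_P(1)$. By Fubini's theorem, along a subsequence and for almost every choice of features,
$$F(U)+F(U')-F(\tilde U)-F(\tilde U')=o_P(1).$$
This is (1) with $A_1'$ in place of $A_1^*$.

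Condition on $(A_2,A_2')$. For a coordinate $l$ and a real $\theta$, put $\chi(a)=\exp\{i\theta[\varphi_l(a,A_2)-\varphi_l(a,A_2')]\}$. The bound on the maximal correlation gives
$$(1-\sigma^2)\,\mathbb E|\chi(A_1)-\chi(A_1^*)|^2\le\mathbb E|\chi(A_1)-\chi(A_1')|^2 .$$
After averaging, the right side tends to zero for every $\theta$. This proves (1).

Under the last hypothesis, replace $\varphi$ by a function of the carrying sub-stack. The same argument then replaces $A_2'$ by an independent copy. Fixing typical values of the two independent copies gives the splitting. ∎

**Lemma 5.** *If $M_1\otimes M_2$ splits an asymptotic copy, then along a subsequence the copy is carried by $M_1$ or by $M_2$.*

*Proof.* A sum of two independent variables is tight only if both are tight after centering. So we may assume that $F_l$ and $G_l$ are tight.

**A limit source.** For each $l$, map the coordinates of $F_l$ and $G_l$ homeomorphically into $(0,1)$. Close these two lists under products and under conditional expectation given the opposite side. This produces two countable lists of functions with values in $[0,1]$.

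Pass to a subsequence along which their joint law converges to a source $M_{l,\infty}$. The conditional expectation of each monomial is itself a coordinate, and the moment identities expressing this fact pass to the limit. Consequently, the laws of these lists on every star converge to the corresponding star of $M_{l,\infty}$.

In $M_\infty=M_{1,\infty}\otimes M_{2,\infty}$, define $(U,V)\sim Q$ by $F(U)=F_1+F_2$ and $G(V)=G_1+G_2$. Let $f$ be a bounded continuous function of the features, and let $g$ be a bounded continuous function of the lists at $B^{1:r}$. Before the limit,
$$\mathbb E\big[(f(U)-Q(f\mid V^{1:r}))\,g\big]\to0 .$$
The law of $V^{1:r}$ converges in total variation, so we may approximate $Q(f\mid\cdot)$ in $L^1$ by continuous functions of the features and pass to the limit. The same holds on the other side. Thus $\Delta=0$ in $M_\infty$.

**Its connected components.** Let $C_l$ be the common part of $M_{l,\infty}$, that is, the ergodic component of its Gibbs chain. Put $C=(C_1,C_2)$. Since $\Delta_1=0$, the law of $C$ given $(U,V)$ is both a function of $U$ and a function of $V$. Positivity of $k$ makes it constant.

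Hence $\Delta=0$ also holds given almost every value of $C$, and the conditioned source is a stack of two connected sources. By Lemmas 2 and 3, one of the pairs $(F_l,G_l)$ is constant given that value.

Whether $(F_l,G_l)$ is conditionally constant depends only on $C_l$, and $C_1,C_2$ are independent. So one fixed pair, say $(F_2,G_2)$, is almost surely a function of $C_2$. Both $(F_1,G_1)$ and $(F_1+F_2,G_1+G_2)$ are independent of $C_2$. A probability law is not invariant under a nonzero translation, so $(F_2,G_2)$ is constant. The copy is therefore carried by $M_1$. ∎

**Lemma 6.** *Suppose an asymptotic copy in $S\otimes\bigotimes_iP_i$ is carried by $\bigotimes_iP_i$, where $\rho(P_i)\le\sigma$. Then it is carried by a single $P_{i_n}$.*

*Proof.* Give $S$ the index $0$, and put $Z=(U,V)$. For a set of indices $J$, let
$$e(J)=\mathbb E\big|Z-\mathbb E[Z\mid\text{components in }J]\big|^2 .$$
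Lemmas 4 and 5 apply to any sequence of bipartitions, with $S$ placed in $M_2$. Hence
$$\max_J\min\{e(J),e(J^c)\}\to0 .\tag{2}$$

Write the Efron–Stein decomposition $Z-\mathbb EZ=\sum_{D\ne\emptyset}Z_D$, so that $e(J)=\sum_{D\not\subset J}\mathbb E|Z_D|^2$. The total variance tends to a positive number. Draw $D,D'$ independently, with probabilities proportional to $\mathbb E|Z_D|^2$.

By (2), with probability $1-o(1)$ the set $D\cup D'$ lies on one side of a uniformly random bipartition. For a set with at least two elements this has probability at most $1/2$. So $D=D'$ is a singleton with probability $1-o(1)$, and one singleton carries almost all the variance. ∎

### E. Proofs of Theorems 2 and 3

**Lemma 7.** *Consider maps $(U_j,V_j)_{j\le m}$ on a source $M$, with $U_j\sim p$. Suppose that $\mathrm{KL}(M\Vert M^*)\le D$ for a source $M^*$ in which these maps form a factor $Q^{\otimes m}$. Let $W$ be a variable known to both sides of $M$, and let $M^w$ be the source conditioned on $W=w$. For every $\eta>0$, all but at most $C(Q,\eta)D$ indices satisfy*
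$$\mathbb E_W\,\Delta(M^W,u_j,v_j)\le\eta .$$

*Proof.* By the chain rule, the $r$-stars of $M$ and $M^*$ have divergence at most $rD$. Under $M^*$, the posterior of $U_{1:m}$ given $B^{1:r}$ is $\prod_jQ(\cdot\mid V_j^{1:r})$. Divergence from a product is superadditive, and $W$ is determined by every vertex of a star. Pinsker's inequality gives
$$\sum_j(\mathbb E_W\Delta_r)^2\le CrD\qquad(r\ge1).$$

To control $\Delta_0$, run the Gibbs chain of $M$ for $t$ rounds. It preserves $W$. Its $(U_j,V_j)$-coordinates can be coupled with the Gibbs chain of $Q$, with failure probability at most $t\,\mathbb E_W\Delta_1$. If $K$ is the transition kernel of that chain on $U$, then
$$\mathbb E_W\Delta_0\le(t+1)\,\mathbb E_W\Delta_1+\mathbb E_{U\sim p}\|K^t(U,\cdot)-p\| .$$
The last term tends to zero because $k>0$. Choose $t$, truncate the series defining $\Delta$, and apply Markov's inequality. ∎

**From loss to divergence.** Suppose a pair of maps converts $M$ into $Q^{\otimes m}\otimes R$ with loss $\delta$. Define $M^*$ by drawing the two outputs, and then drawing $A$ and $B$ independently, each given its own output. Then $\mathrm{KL}(M\Vert M^*)=\delta$, and $Q^{\otimes m}$ is a factor of $M^*$.

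If $Q$ is only primitive, choose $s$ so that $Q^{[s]}$ has a positive density, and smooth both $M$ and $M^*$. The divergence is then at most $(2s+1)\delta$. By Lemma 1 all other hypotheses persist, and the conclusion of Theorem 2 involves only the unchanged marginals. We may thus assume $k>0$ and $D=C_Q\delta$.

**Proof of Theorem 2.** By Lemma 6 with $S$ trivial, there is $\eta_0>0$ with the following property. Whenever $\Delta\le\eta_0$ on a stack with $\rho(P_i)\le\sigma$, the pair $(U,V)$ is within squared error $\varepsilon/2$ of functions of one component. Otherwise a sequence of counterexamples would contradict that lemma.

Apply Lemma 7 with $W=N$ and with $\eta$ sufficiently small compared with $\varepsilon\eta_0$. Markov's inequality over $N$ and boundedness of the alphabets finish the proof. ∎

**Proof of Theorem 3.** Absorb all private randomness into $S$, and write the input as $M=N\otimes S\otimes\bigotimes_iP_i$ with $P_i\in\mathcal F$. Suppose that $(\delta+I(S))/m\to0$ along a sequence of conversions. We show that $Q$ is a factor of a member of $\mathcal F$.

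**Step 1: conditioning on the side source.** Draw $X_S'$ afresh given $Y_S$, and $Y_S'$ afresh given $X_S$. Put $W_0=(X_S',Y_S')$ and $W=(N,W_0)$. Then $I(A,B;W_0)\le2I(S)$.

Append $W_0$ to both sides of $M$, and append an independent variable with the same law to both sides of $M^*$. The resulting divergence is at most $D'=D+2I(S)=o(m)$. So Lemma 7 controls both $\Delta(M)$ and $\mathbb E_W\Delta(M^W)$.

Draw another copy $Y_S''$ given $(X_S,W)$. The total correlation of $U_{1:m}$ given $(B,W)$ is at most $D'$. Therefore
$$\sum_jI(U_j;Y_S''\mid B,W)\le I(X_S;Y_S\mid W)+D'\le3I(S)+D'=o(m).$$
We can thus choose one output $(U,V)$ of each conversion such that
$$\Delta(M)\to0,\qquad\mathbb E_W\Delta(M^W)\to0,\qquad I(U;Y_S''\mid B,W)\to0 .$$

Apply (1) in $M$, with $M_1=\bigotimes_iP_i$ and $M_2=N\otimes S$. The variables $A_2'$ and $B_2'$ are parts of $W$. Fix typical values of $W$, $A_1^*$ and $B_1^*$. We obtain an asymptotic copy in
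$$M^w=S^w\otimes\bigotimes_iP_i$$
that is split by this decomposition and satisfies $I(U;Y_S''\mid B)\to0$.

**Step 2: the side source does not carry the copy.** Complete $Y_S''$ to a second copy $B''$ given $A$. Choose a bounded $g$ such that $f=Q(g\mid\cdot)$ is nonconstant. Then
$$\mathbb E\big[(f(U)-\mathbb E[f(U)\mid B])\,g(v(B''))\big]\to\mathbb E_Q\,\mathrm{Var}(f(U)\mid V)>0 .$$
If $S^w$ carried the copy, $g(v(B''))$ would asymptotically be a function of $Y_S''$. Pinsker's inequality would then force the limit to be zero. By Lemmas 5 and 6, a subsequence is instead carried by a single pair $(X,Y)\sim P_{i_n}$.

**Step 3: compactness.** Pass to a subsequence with $P_{i_n}\to P\in\mathcal F$ in total variation. The stars converge as well. For bounded $g$, the fact that $\Delta_1\to0$ gives
$$Q(g\mid U_n)=\mathbb E_P[g_n(Y)\mid X]+o_P(1)$$
with uniformly bounded functions $g_n$.

Since $I(P)<\infty$, this conditional expectation operator has an $L^1$ kernel, and so it is compact from $L^\infty$ to $L^1$. Along a diagonal subsequence, the right side therefore converges for each $g$ in a countable determining family. The functions $Q(g\mid\cdot)$ determine $U$, so $U_n=h(X)+o_P(1)$ for a fixed $h$. Likewise $V_n=h'(Y)+o_P(1)$.

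Test the posterior identities against bounded functions of $Y^{1:r}$ or $X^{1:r}$, and pass to the limit as in Lemma 5. This gives $\Delta(P,h,h')=0$. By Lemma 2, $Q$ is a factor of $P$, a contradiction. ∎

### F. Proof of Theorem 4

**Part 1.** By Theorem 1, $M\cong P_1\otimes\dots\otimes P_n\otimes R_n$ with $P_i\in\mathcal F$ and $I(R_n)\to0$. Additivity and $0\le\mathcal S(R_n)\le2I(R_n)$ give $\mathcal S(M)=I(M)$.

**Part 2.** Let $\mathbb G$ be the Grothendieck group of copulas under stacking. For $x\in\mathbb G$, define
$$\pi(x)=\inf\frac{I(\Theta)-I(\Theta')+2I(S)}{m}.$$
The infimum runs over integers $m\ge1$, representations $mx=[P]-[P']$, tests $\Theta,\Theta'$ and sources $S$ such that
$$P'\otimes\Theta\otimes S\to P\otimes\Theta'.$$

The DPI gives $\pi(x)\ge I(x)$, and taking $S=P$ shows that $\pi(x)$ is finite. Stacking conversions shows that $\pi$ is subadditive and homogeneous for positive integers. By the Hahn–Banach theorem on $\mathbb G\otimes\mathbb Q$, there is an additive $\mathcal S_0\le\pi$ with $\mathcal S_0(M)=\pi([M])$.

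If $P'\to P$, then $\pi([P]-[P'])\le0$. So $\mathcal S_0$ satisfies the DPI and is nonnegative on sources. Also $\pi([P])\le2I(P)$, and $\pi(\pm[\Theta])\le\pm I(\Theta)$ for every test. Thus $\mathcal S_0$ is a consistent score that is exact on all tests.

It remains to bound $\pi([M])$. Every competitor in its definition yields a source $C$ and a conversion
$$C\otimes\Theta\otimes S\to M^{\otimes m}\otimes\Theta'\otimes C,$$
with some loss $\delta$. Apply this conversion $L$ times, reusing $C$.

Let $Q$ be the non-Gaussian prime factor of $M$ that is absent from the suite. Theorem 3, with side source $C\otimes S^{\otimes L}$, gives
$$L\delta+LI(S)+I(C)\ge cmL .$$
Letting $L\to\infty$ yields $\delta+I(S)\ge cm$. The value of the competitor is $I(M)+(\delta+I(S))/m$, so $\mathcal S_0(M)\ge I(M)+c$. The score $\mathcal S=(\mathcal S_0+I)/2$ has all the stated properties, with constant $c/2$.

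For the final assertion, every Gaussian prime factor of $M$ has $|\rho|\le\sigma$ and so belongs to the suite. A prime factor of a prime member has the copula of that member. Parts 1 and 2 then give the equivalence. ∎
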